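# Minimax rates and the limits of needlet thresholding for the gradient of a one-sided smooth density on the $d$-torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the first partial derivatives of a density on the $d$-dimensional torus when smoothness is assumed from one side only: $f(x+y)+f(x-y)-2f(x)\le R|y|^{1+s}$, with $0<s\le1$. For $1\le p<\infty$ and known $s$, we determine the minimax $L^p$-risk (in $p$-th power) up to constants. Below a critical index $p^*$ it equals $n^{-ps/(2s+2+d)}$, as under two-sided smoothness. Above $p^*$ it equals $n^{-(1+s)/(3s+2+d)}$. At $p^*$ a factor $\log n$ appears if and only if $s<1$. No needlet estimator that shrinks each coefficient by a deterministic nondecreasing rule has a maximal risk of smaller order than $n^{-1/(d+2)}$, and the estimator of Durastanti and Turchi is optimal among these rules up to logarithms. It therefore attains the minimax exponent exactly when $d=1$ or $p\le(2s+2+d)/(s(d+2))$.

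- **Keywords and Phrases:** Density derivatives, needlets, local thresholding, semiconcavity, minimax lower bounds.
- **AMS Classification:** 62G07, 62G20, 65T60

## 1 Introduction and background

Estimates of the gradient of a density drive mean-shift clustering and the search for modes and ridges (see, for example, Fukunaga and Hostetler (1975); Genovese et al. (2014)). Their optimal rates under Hölder smoothness are classical (Stone (1982)). Wavelet estimators of derivatives were studied by Prakasa Rao (1996) and Liu and Wang (2013), the latter in the thresholding framework of Donoho et al. (1996).

Needlets were constructed by Narcowich et al. (2006) and applied to directional data by Baldi et al. (2009). Durastanti and Turchi (2021) threshold toroidal needlet coefficients to estimate a partial derivative that lies in a Besov ball $\mathcal B^s_{r,q}$ with $s>d/r$. They obtain the minimax rates up to logarithms, and they point to local adaptation at peaks and changes of slope as an advantage of the method. The condition $s>d/r$, however, forces the derivative to be continuous, which excludes sharp peaks and creases.

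The goal of this paper is to find how far these results extend to such densities. We keep the upper half of the Hölder condition on second differences and drop the lower half. The resulting functions are called semiconcave with a power modulus (Cannarsa and Sinestrari (2004)). On the torus, this single inequality bounds both the density and its gradient, while the gradient may jump across infinitely many hypersurfaces.

For first derivatives, $0<s\le1$ and $1\le p<\infty$, we find two critical indices,
$$
p_0=\frac{2s+2+d}{s(d+2)}\ \le\ p^*=\frac{(1+s)(2s+2+d)}{s(3s+2+d)},
$$
which coincide only for $d=1$. Up to $p_0$, the Durastanti–Turchi estimator keeps the exponent that it has under two-sided smoothness. Between $p_0$ and $p^*$ that exponent is still attainable, but not by deterministic monotone shrinkage of individual needlet coefficients. Beyond $p^*$ no estimator attains it, and a new exponent takes over. For $s=1$, the minimax mean integrated squared error is of order $n^{-2/(d+5)}$, whereas these needlet rules stop at $n^{-1/(d+2)}$.

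The closest statistical result known to us is due to Lewis et al. (2025). They obtain the rate $n^{-1/3}$, up to logarithms, for the score of a univariate log-concave density under a tail condition. Our exponent for $d=s=1$, $p=2$ is the same, and we do not claim it as new. In higher dimensions, rates under concavity have mostly been studied for the density itself (see, for example, Kim and Samworth (2016)). The interpolation inequality of Delalande and Mérigot (2023) converts an $L^2$-error $n^{-2/(d+4)}$ for a Lipschitz concave function into a squared error $n^{-4/(3d+12)}$ for its gradient, which is slower than $n^{-2/(d+5)}$. Isotropic wavelets are known to be inefficient in models with smooth edges (Korostelev and Tsybakov (1993); Candès and Donoho (2002); Petersen (2015)), and our least favourable perturbations are thin plates, as in those models. Here, however, nothing is assumed about the number or the regularity of the creases. We know of no earlier minimax rate for the gradient over these classes when $d\ge2$ or $s<1$.

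The proofs draw on several earlier ideas. Our estimator selects a window at each point, as in Kerkyacharian et al. (2001), and it measures the bias by comparing two local averages, as Dümbgen (2003) and Cai and Low (2015) do for convex curves. The ideal windows are versions of the regions of Macbeath (1952). For convex bodies, Arya et al. (2019) count such regions through a volume argument in the polar body. Proposition 3 below uses the same duality. Its new ingredient is a family of anisotropic quadratic corrections, which extends the count to $s<1$. It can be read as a quantitative counterpart of the results of Alberti et al. (1992) on singular sets.

Section 2 introduces the needlets and the one-sided classes. Section 3 contains the estimator and the main results, Section 4 gives some examples, and Section 5 contains the proofs.

## 2 Some preliminary results

Functions on $\mathbb T^d$ are identified with $2\pi\mathbb Z^d$-periodic functions on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|A\|$ for the operator norm, and $\mathbb B$ for the closed unit ball. Throughout, $0<s\le1$, $R>0$, $1\le p<\infty$, and
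$$
\nu=1+s,\qquad D=2s+2+d,\qquad p^*=\frac{\nu D}{s(D+s)},\qquad r_n=n^{-s/D}.
$$
Thus $r_n^{p^*}=n^{-\nu/(D+s)}$. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\approx$ depend only on $d,s,R,p$ and on the kernel and frame in use. The sample $X_1,\dots,X_n$ is i.i.d. with density $f$, and $n$ is large in terms of the same quantities. By symmetry it is enough to treat $\partial_1f$.

### 2.1 Toroidal needlets

Fix $B>1$ and a smooth $b\ge0$, supported in $[B^{-1},B]$, with $\sum_{j\ge0}b^2(t/B^j)=1$ for $t\ge1$. Let $(\xi_{j,k},\lambda_{j,k})_k$ be a cubature that is exact for the frequencies $|\ell|\le2B^{j+1}$. As usual, we assume that $\lambda_{j,k}\approx B^{-jd}$ and that the points are $cB^{-j}$-separated; a regular grid qualifies. The needlets are
$$
\psi_{j,k}=\sqrt{\lambda_{j,k}}\,\Psi_j(\cdot-\xi_{j,k}),\qquad \Psi_j(x)=(2\pi)^{-d}\sum_{\ell\in\mathbb Z^d}b(|\ell|/B^j)e^{i\langle\ell,x\rangle}.
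$$
By Poisson summation, $\Psi_j$ is the periodization of $B^{jd}\Psi(B^j\cdot)$, where $\Psi$ is an even Schwartz function with zero integral. This gives the standard bounds
$$
|\psi_{j,k}(x)|+B^{-j}|\partial_1\psi_{j,k}(x)|\lesssim\frac{B^{jd/2}}{(1+B^j\operatorname{dist}(x,\xi_{j,k}))^{d+1}},\tag{2.1}
$$
$$
\Big\|\sum_kc_k\psi_{j,k}\Big\|_p^p\lesssim B^{-jd}\sum_k|B^{jd/2}c_k|^p.\tag{2.2}
$$
By Parseval's identity, $\|\partial_1\psi_{j,k}\|_2\approx B^j$ for large $j$. If $f$ is Lipschitz, then $\partial_1f=\sum_{j,k}\beta_{j,k}\psi_{j,k}$ in $L^2$, where $\beta_{j,k}=\int\psi_{j,k}\,\partial_1f$. These coefficients have the unbiased estimators $\widehat\beta_{j,k}=-n^{-1}\sum_i\partial_1\psi_{j,k}(X_i)$.

A *needlet shrinkage estimator* is a finite sum
$$
\widetilde g=\sum_{j<J}\sum_k\eta_{j,k}(\widehat\beta_{j,k})\psi_{j,k},\tag{2.3}
$$
where the $\eta_{j,k}$ are deterministic nondecreasing functions with $|\eta_{j,k}(t)|\le|t|$. Both $J$ and the $\eta_{j,k}$ may depend on $n,s,R,p$. The estimator of Durastanti and Turchi (2021) is the case of hard or soft thresholding at $\tau_j$, with
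$$
\tau_j=\kappa B^j\sqrt{\frac{\log n}n},\qquad J=\Big\lfloor\frac1{d+2}\log_B\frac n{\log n}\Big\rfloor.\tag{2.4}
$$

### 2.2 One-sided Hölder classes

Put $\Delta_yf(x)=f(x+y)+f(x-y)-2f(x)$. Let $\mathcal O^s(R)$ be the set of continuous densities on $\mathbb T^d$ such that
$$
\Delta_yf(x)\le R|y|^{\nu}\qquad\text{for all }x,y\in\mathbb R^d.\tag{2.5}
$$
With an absolute value on the left, (2.5) would define a ball of $\mathcal B^{1+s}_{\infty,\infty}$ for $s<1$, and of $C^{1,1}$ for $s=1$.

**Lemma 1.** *There is $L=L(d,s,R)\ge1$ such that the following hold for every $f\in\mathcal O^s(R)$.*

*(i) $f\le L$, and $f$ is $L$-Lipschitz.*

*(ii) If $f$ is differentiable at $x$, then $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+L|y|^\nu$ for all $y$.*

*(iii) There is a continuous function $(x,y)\mapsto V_x(y)$, periodic in $x$ and convex in $y$, such that*
$$
0\le V_x(y)-[f(x)-f(x+y)]\le L|y|^\nu,\qquad \omega_x(y):=V_x(y)+V_x(-y)\ge|y|^\nu .
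$$

In particular, $\omega_x$ is even and convex, $\omega_x(0)=0$, and
$$
0\le\omega_x(y)+\Delta_yf(x)\le2L|y|^\nu,\qquad|\Delta_yf(x)|\lesssim\omega_x(y).\tag{2.6}
$$
The next lemma supplies the Besov-type information on which thresholding relies.

**Lemma 2.** *For $f\in\mathcal O^s(R)$ and $y\ne0$, we have $\|\Delta_yf\|_{1/s}\lesssim|y|^\nu\log^s(e+1/|y|)$.*

### 2.3 Windows and slopes

Fix $f\in\mathcal O^s(R)$. For $t>0$, the set $\{\omega_x\le t\}$ is a symmetric convex body. Define $\varepsilon=\varepsilon(x)$ and the *window* $S_x$ by
$$
S_x=\{y:\omega_x(y)\le\varepsilon\},\qquad n\varepsilon^2|S_x|=1.\tag{2.7}
$$
An average over $x+S_x$ has bias and standard deviation at most of order $\varepsilon$. Since $|y|^\nu\le\omega_x(y)$ for all $y$, and $\omega_x(y)\le4L|y|$ for $|y|\le1$, we have
$$
\frac{\varepsilon}{4L}\mathbb B\subset S_x\subset\varepsilon^{1/\nu}\mathbb B,\qquad n^{-\nu/D}\lesssim\varepsilon\lesssim n^{-1/(d+2)}.
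$$
Let $P_x$ be the positive definite matrix for which $P_x\mathbb B$ is the John ellipsoid of $S_x$. Then $P_x\mathbb B\subset S_x\subset\sqrt d\,P_x\mathbb B$. The *slopes* $a_1(x)\ge\dots\ge a_d(x)$ are the eigenvalues of $\varepsilon P_x^{-1}$. All these objects depend continuously on $x$, and
$$
r_n\lesssim\varepsilon^{s/\nu}\le a_d\le a_1\lesssim1,\qquad|S_x|\approx\frac{\varepsilon^d}{a_1\cdots a_d}.\tag{2.8}
$$

**Proposition 3.** *Uniformly in $f\in\mathcal O^s(R)$ and $a>0$,*
$$
\int_{\{x\in\mathbb T^d:\ a\le a_1(x)<2a\}}a_1(x)^{p^*}\,dx\lesssim r_n^{p^*}.
$$
*If $s=1$, the same bound holds for the integral over all of $\mathbb T^d$.*

## 3 Estimation under one-sided smoothness

### 3.1 The construction of the estimator

Let $K\ge0$ be smooth, even, supported in $\mathbb B$ and positive on $\frac12\mathbb B$, with $\int K=1$. For a positive definite matrix $A$, let $K_A$ be the periodization of $K(A^{-1}\cdot)/\det A$, and set
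$$
\widehat f_A(x)=\frac1n\sum_{i=1}^nK_A(x-X_i),\qquad f_A=\mathbb E\widehat f_A,\qquad\sigma(A)=(n\det A)^{-1/2}.
$$
Fix a maximal family $\mathcal A$ of positive definite matrices such that $\max(\|A^{-1}A'\|,\|A'^{-1}A\|)>2$ for distinct $A,A'\in\mathcal A$. Its subfamily $\mathcal A_n=\{A:\|A\|\le1/4,\ \det A\ge1/n\}$ is finite by (5.5) below.

Let $\widehat A_x$ minimize over $\mathcal A_n$ the criterion
$$
\widehat H_x(A)=|\widehat f_{4A}(x)-\widehat f_{8A}(x)|+\|A\|^\nu+\sigma(A),
$$
with ties broken in a fixed order. The estimator of the gradient is
$$
\widehat g(x)=(\nabla\widehat f_A)(x)\big|_{A=\widehat A_x}.\tag{3.1}
$$
It depends on $s$, but not on $R$ or $p$.

### 3.2 A pointwise risk bound

The choice among polynomially many ellipsoids costs no logarithmic factor.

**Proposition 4.** *If $f\in\mathcal O^s(R)$ is differentiable at $x$, then $\mathbb E|\widehat g(x)-\nabla f(x)|^p\lesssim a_1(x)^p$.*

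### 3.3 The main results

Define
$$
\varrho_n=\begin{cases}n^{-\frac{ps}{2s+2+d}}&p<p^*\quad\text{(regular zone)},\\[2pt] n^{-\frac{1+s}{3s+2+d}}\log n&p=p^*,\ s<1,\\[2pt] n^{-\frac{1+s}{3s+2+d}}&p>p^*\quad\text{(crease zone), or }p=p^*,\ s=1.\end{cases}
$$

**Theorem 5 (Upper bound).** *Let $d\ge1$, $0<s\le1$, $R>0$ and $1\le p<\infty$. The estimator (3.1) satisfies*
$$
\sup_{f\in\mathcal O^s(R)}\mathbb E\|\widehat g-\nabla f\|_p^p\lesssim\varrho_n .
$$

**Theorem 6 (Lower bound).** *Under the same assumptions, every estimator $\widetilde g$ satisfies*
$$
\sup_{f\in\mathcal O^s(R)}\mathbb E\|\widetilde g-\partial_1f\|_p^p\gtrsim\varrho_n .
$$

In the crease zone, the hardest densities have a single crease along a hypersurface, perturbed independently on many thin plates. At $p=p^*$, creases of all spacings are equally hard, and for $s<1$ one density can carry all of them. This produces the logarithm.

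**Theorem 7 (Bounds for needlet shrinkage).** *Under the same assumptions, let*
$$
\alpha_0=\min\Big\{\frac{ps}{2s+2+d},\ \frac1{d+2}\Big\}.
$$

*(i) Every estimator of the form (2.3) satisfies $\sup_{f\in\mathcal O^s(R)}\mathbb E\|\widetilde g-\partial_1f\|_p^p\gtrsim n^{-\alpha_0}$, with a constant that does not depend on $J$ or on the $\eta_{j,k}$.*

*(ii) For hard or soft thresholding with (2.4) and a large enough constant $\kappa$, this supremum is at most $C_\kappa(\log n)^{p+1}(n/\log n)^{-\alpha_0}$.*

Since $(1+s)(d+2)-(3s+2+d)=s(d-1)$, the exponent $\alpha_0$ is smaller than the minimax exponent exactly when $d\ge2$ and $p>p_0$. Part (i) makes no claim about block rules or data-driven thresholds.

The improvement over needlets requires (2.5) in more than finitely many directions. In particular, upper bounds on the pure partial derivatives $\partial_i^2f$ are not enough.

**Proposition 8.** *Suppose that (2.5) is required only for $y$ parallel to one of finitely many fixed unit vectors. Then the minimax risk $\inf\sup\mathbb E\|\widetilde g-\partial_1f\|_p^p$ over the smooth densities with this property is at least $cn^{-1/(d+2)}$, where $c>0$ also depends on the vectors.*

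## 4 Some examples

**Peaks and creases.** The Hessian of $e^{-|x|}$ is at most $e^{-|x|}I$ in the sense of distributions. Hence the wrapped Laplace density and all its location mixtures lie in one class $\mathcal O^1(R)$. Also, (2.5) is preserved under pointwise minima. A density that is the minimum of any family of functions from a fixed $C^{1+s}$ ball therefore lies in some $\mathcal O^s(R)$.

**The quadratic risk.** For $s=1$ we have $p^*=2(d+4)/(d+5)<2$, so $p=2$ lies in the crease zone in every dimension. The table gives the exponent $\alpha$ of the risk $n^{-\alpha}$ for $s=1$ and $p=2$.

| | $d=1$ | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|---|
| Two-sided class, minimax | $2/5$ | $1/3$ | $2/7$ | $1/7$ |
| One-sided class, minimax | $1/3$ | $2/7$ | $1/4$ | $2/15$ |
| One-sided class, needlet shrinkage | $1/3$ | $1/4$ | $1/5$ | $1/12$ |

## 5 Proofs

### 5.1 Auxiliary results on the one-sided classes

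*Proof of Lemma 1.* Let $x_0$ minimize $f$, so that $f(x_0)\le(2\pi)^{-d}$. Then $f(x_0+y)-f(x_0)\le\Delta_yf(x_0)\le R|y|^\nu$, and periodicity bounds $f$.

For a unit vector $e$, put $\varphi(t)=(f(x+te)-f(x))/t$. Applying (2.5) at $x+te$ gives $\varphi(2t)\le\varphi(t)+Rt^s/2$. With $R_1=R/(2^{s+1}-2)$, it follows that
$$
\varphi(t)\le\varphi(2^{-k}t)+R_1t^s\qquad(k\ge0).
$$
Letting $k\to\infty$ proves (ii) with the constant $R_1$. For $t\le1$, choose $k$ with $1\le2^kt\le2$. Then $\varphi(t)\ge\varphi(2^kt)-2R_1\ge-\max f-2R_1$. Exchanging the roles of $x$ and $x+te$ completes the proof of (i).

By Rademacher's theorem, $f$ is differentiable almost everywhere. Taking the supremum over the points $z$ of differentiability, define
$$
U_x(y)=\sup_z\{-f(z)-\langle\nabla f(z),x+y-z\rangle-2R_1|z-x|^\nu\}.
$$
This function is convex in $y$. It is jointly continuous, because $\nabla f$ is bounded and $\nu>1$, so that locally only bounded $z$ matter. By (ii) and $|x+y-z|^\nu\le2|y|^\nu+2|z-x|^\nu$, we have $U_x(y)\le-f(x+y)+2R_1|y|^\nu$. Letting $z\to x+y$ gives $U_x(y)\ge-f(x+y)-2R_1|y|^\nu$. Therefore $V_x(y)=U_x(y)+f(x)+(2R_1+1)|y|^\nu$ satisfies (iii). ∎

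*Proof of Lemma 2.* Since $f$ is bounded, we may assume $|y|\le1$. Put $Y=\Delta_yf/|y|$, so that $|Y|\le2L$ and $Y\le R|y|^s$. Put also $q_k=(f(x+ky)-f(x+(k-1)y))/|y|$, so that $Y(x+ky)=q_{k+1}-q_k$.

Lemma 1(ii) gives $\langle\nabla f(z')-\nabla f(z),z'-z\rangle\le2L|z'-z|^\nu$. Integrating along the line, for almost every $x$ we obtain
$$
q_{k'}-q_k\le2L((k'-k)|y|)^s\qquad(k'\ge k).
$$
Suppose that $Y(x+ky)\le-a$ for $N\ge1$ indices $k_1<\dots<k_N$ in $\{1,\dots,\lceil1/|y|\rceil\}$. Bounding the increase of $q$ over the gaps between them and using concavity, we get
$$
-2L\le q_{k_N+1}-q_{k_1}\le-Na+CN^{1-s}.
$$
Hence $N\lesssim a^{-1/s}$. Integrating over $x$ gives $|\{Y\le-a\}|\lesssim|y|a^{-1/s}$, and so
$$
\int|Y|^{1/s}\lesssim|y|+|y|\int_{|y|^s}^{2L}\frac{da}a\lesssim|y|\log(e/|y|).\qquad∎
$$

For a symmetric convex body $S$, let $\|\cdot\|_S$ be its gauge and $S^\circ$ its polar body.

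**Lemma 9.** *For each $x$ there is $\zeta_x\in\mathbb R^d$ such that, for all $y$,*
$$
V_x(y)\ge\langle\zeta_x,y\rangle+\frac{\varepsilon}{2d}\|y\|_{S_x}-\varepsilon .
$$

*Proof.* We drop the index $x$. The $\varepsilon$-subdifferential $\Gamma=\{\zeta:V(y)\ge\langle\zeta,y\rangle-\varepsilon\text{ for all }y\}$ is compact and convex. Its support function is $h_\Gamma(y)=\inf_{t>0}(V(ty)+\varepsilon)/t$ (Hiriart-Urruty and Lemaréchal (1993, Chapter XI)).

Let $y\in\partial S$ and $t,t'>0$. By convexity, $V(ty)/t+V(-t'y)/t'$ is nonnegative, and it is at least $\omega(y)=\varepsilon$ if $t,t'\ge1$. If instead $\min(t,t')<1$, then $\varepsilon/t+\varepsilon/t'\ge\varepsilon$. In both cases we obtain $h_\Gamma(y)+h_\Gamma(-y)\ge\varepsilon$, which means that $\Gamma-\Gamma\supset\varepsilon S^\circ$.

By John's theorem, $\zeta+E\subset\Gamma\subset\zeta+dE$ for some $\zeta$ and some centred ellipsoid $E$. Thus $2dE\supset\varepsilon S^\circ$, and $\zeta+\frac\varepsilon{2d}S^\circ\subset\Gamma$. This is the claim. ∎

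*Proof of Proposition 3.* **Step 1: quadratic corrections.** Fix a finite $\frac12$-net $\mathcal N$ of the orthogonal group in operator norm. Put $c_0=1/(16d^2L)$ and $C_0=4dLc_0^{1-1/s}$. Consider the forms
$$
Q(y)=\sum_{i=1}^d\mu_i\langle o_i,y\rangle^2,
$$
where the $o_i$ are the rows of a matrix in $\mathcal N$ and the $\mu_i$ are integer powers of $2$. We say that $Q$ *fits* $x$ if both of the following hold:

- $C_0a_i^{1-1/s}\le\mu_i<2C_0a_i^{1-1/s}$ for every $i$;
- $\varepsilon P_x^{-1}$ has orthonormal eigenvectors $e_i$, with eigenvalues $a_i$, such that the matrices with rows $e_i$ and $o_i$ differ by at most $\frac12$ in norm.

Every $x$ is fitted by some $Q$, and then $\mu_i\gtrsim1$ by (2.8). We claim that in this case
$$
L|y|^\nu\le\frac\varepsilon{8d}\|y\|_{S_x}+Q(y)\qquad\text{for all }y.\tag{5.1}
$$
Let $y\ne0$, and let $k$ be the number of indices $i$ with $c_0a_i\ge|y|^s$. The matrix with rows $e_1,\dots,e_k,o_{k+1},\dots,o_d$ is within $\frac12$ of an orthogonal matrix. So one of its rows has a scalar product with $y$ of modulus at least $|y|/(2\sqrt d)$.

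If this row is $e_i$ with $i\le k$, then
$$
\varepsilon\|y\|_{S_x}\ge\frac{a_i|\langle e_i,y\rangle|}{\sqrt d}\ge\frac{|y|^\nu}{2dc_0}=8dL|y|^\nu .
$$
If it is $o_i$ with $i>k$, then $a_i<|y|^s/c_0$. Since $1-1/s\le0$, this gives $\mu_i\ge4dL|y|^{s-1}$, and hence $Q(y)\ge L|y|^\nu$. This proves (5.1).

**Step 2: double counting.** Fix $Q$, and let $G_Q$ be the Borel set of points of $[0,2\pi)^d$ that it fits. For $v\in\mathbb R^d$, put $F_v(z)=Q(z)-f(z)-\langle v,z\rangle$. For $x\in G_Q$, let $\Xi_x$ be the set of all $v$ such that
$$
F_v(x+y)-F_v(x)\ge\frac{\varepsilon(x)}{4d}\|y\|_{S_x}-\varepsilon(x)\qquad\text{for all }y.\tag{5.2}
$$
This is a closed condition on $(x,v)$. The left side equals $f(x)-f(x+y)+Q(y)-\langle v-\nabla Q(x),y\rangle$.

By Lemma 1(iii), (5.1) and Lemma 9, the set $\Xi_x$ contains $\nabla Q(x)+\zeta_x+\frac\varepsilon{8d}S_x^\circ$. Hence $|\Xi_x|\gtrsim a_1\cdots a_d$. On the other hand, taking $y=\pm o_i$ in (5.2) shows that $|\langle v,o_i\rangle|\lesssim\mu_i$ for $v\in\Xi_x$. So all the sets $\Xi_x$, $x\in G_Q$, lie in one box of volume $C\mu_1\cdots\mu_d$.

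Now fix $v$, and suppose that $G=\{x\in G_Q:v\in\Xi_x\}$ is not empty. Choose $x\in G$ with $\varepsilon(x)\ge\frac12\sup_G\varepsilon$. For $x'\in G$, add the inequality (5.2) at $x$, with $y=x'-x$, to the one at $x'$, with $y=x-x'$. This yields
$$
\frac{\varepsilon(x)}{4d}\|x'-x\|_{S_x}\le\varepsilon(x)+\varepsilon(x')\le3\varepsilon(x),
$$
so $G\subset x+12dS_x$. Moreover, $|S_{x'}|^{-1}=n\varepsilon(x')^2\le4|S_x|^{-1}$. Therefore $\int_G|S_{x'}|^{-1}dx'\le4(12d)^d$. Integrating over $v$ and using Fubini's theorem, we obtain
$$
\int_{G_Q}\frac{a_1\cdots a_d}{|S_x|}\,dx\lesssim\mu_1\cdots\mu_d .
$$
Put $T_i=a_i\varepsilon^{-s/\nu}\ge1$ and $T=T_1\cdots T_d$. By (2.8) and $\mu_i\approx a_i^{1-1/s}$, the last bound reads
$$
\int_{G_Q}T^{\nu/s}\,dx\lesssim1.\tag{5.3}
$$

**Step 3: summation.** By (2.7) and (2.8), $T\approx n\varepsilon^{D/\nu}$. With $T'=T_2\cdots T_d$ (and $T'=1$ if $d=1$), it follows that
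$$
a_1=\frac T{T'}\,\varepsilon^{s/\nu}\approx\frac{r_nT^{(D+s)/D}}{T'},\qquad a_1^{p^*}\approx r_n^{p^*}\,T^{\nu/s}\,(T')^{-p^*}.\tag{5.4}
$$
If $s=1$, the $\mu_i$ are constant, so boundedly many forms $Q$ fit all points. Then (5.3) and (5.4) give the claim over the whole torus.

If $s<1$, split $\{a\le a_1<2a\}$ according to the integers $k_i=\lfloor\log_2T_i\rfloor\ge0$, $2\le i\le d$. On each piece, (5.4) determines $T$ up to a constant factor. It therefore determines $\varepsilon$ and all the $a_i$ up to constant factors, so boundedly many sets $G_Q$ cover the piece. By (5.3) and (5.4), the piece contributes at most $Cr_n^{p^*}2^{-p^*(k_2+\dots+k_d)}$. These contributions sum to at most $Cr_n^{p^*}$. ∎

### 5.2 Auxiliary probabilistic results

*Proof of Proposition 4.* We fix $x$ and drop it from the notation. Put
$$
\Omega(A)=\sup_{|z|\le1}\omega(Az),\qquad H(A)=|f_{4A}(x)-f_{8A}(x)|+\|A\|^\nu+\sigma(A).
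$$

**The criterion controls the bias.** Since $f_A(x)=f(x)+\frac12\int K(z)\Delta_{Az}f(x)\,dz$, the relations (2.6) and $\omega(2y)\ge2\omega(y)$ give
$$
f_{4A}(x)-f_{8A}(x)\ge\tfrac12\int K(z)\,\omega(4Az)\,dz-C\|A\|^\nu .
$$
For $|z_0|\le1$, Jensen's inequality bounds $\omega(Az_0)$ by the mean of $\omega(4Az)$ over the ball $|z-z_0/4|\le1/4$. On this ball $K\ge c$. Hence $\Omega(A)\lesssim H(A)$.

In the other direction, (2.6) gives $H(A)\lesssim\Omega(8A)+\sigma(A)$. By maximality of $\mathcal A$, there is $A_*\in\mathcal A$ with $\frac1{32}P\mathbb B\subset A_*\mathbb B\subset\frac18P\mathbb B$. For large $n$ it belongs to $\mathcal A_n$. By (2.7), it satisfies $\sigma(A_*)\le H(A_*)\lesssim\varepsilon$.

**Few matrices are competitive.** For any invertible $P$ and $\theta\ge1$,
$$
\#\{A\in\mathcal A:\|P^{-1}A\|\le\theta,\ \|A^{-1}P\|\le\theta\}\le(C\theta^2)^{d^2}.\tag{5.5}
$$
Indeed, the matrices $P^{-1}A$ in question are more than $1/\theta$ apart in norm, since otherwise $\|A^{-1}A'\|$ and $\|A'^{-1}A\|$ would both be at most $2$.

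Let $H(A)\le t\varepsilon$ with $t\ge1$. Then $\Omega(A)\lesssim t\varepsilon$, so $A\mathbb B\subset CtS$ by convexity, and $\|P^{-1}A\|\lesssim t$. Also $\sigma(A)\le t\varepsilon$ gives $\det(P^{-1}A)\gtrsim t^{-2}$. It follows that $\|A^{-1}P\|\lesssim t^{d+1}$. Consequently there are at most $Ct^C$ such matrices, and each satisfies
$$
\|A^{-1}\|\lesssim t^{d+1}a_1/\varepsilon.\tag{5.6}
$$

**The error for a fixed matrix.** Let $\rho(y)=f(x+y)-f(x)-\langle\nabla f(x),y\rangle$. We have $\rho(\pm y)\le L|y|^\nu$ and $\rho(y)+\rho(-y)=\Delta_yf(x)\ge-\omega(y)$. Hence $|\rho|\lesssim\omega$, and
$$
|\nabla f_A(x)-\nabla f(x)|=\Big|A^{-1}\int\nabla K(z)\rho(-Az)\,dz\Big|\lesssim\|A^{-1}\|\,\Omega(A).
$$
For $A\in\mathcal A_n$ we have $n\det A\ge1$, and $f\le L$. Rosenthal's inequality therefore gives, for every $q\ge2$,
$$
\mathbb E|\nabla\widehat f_A(x)-\nabla f_A(x)|^q\le C_q\|A^{-1}\|^q\sigma(A)^q,\qquad\mathbb EZ_A^q\le C_q,
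$$
where $Z_A=|\widehat H(A)-H(A)|/\sigma(A)$. Together with (5.6), this shows that $H(A)\le t\varepsilon$ implies
$$
\big(\mathbb E|\nabla\widehat f_A(x)-\nabla f(x)|^{2p}\big)^{1/2}\lesssim(t^{d+2}a_1)^p .
$$

**Selection.** Since $\sigma(A)\le\widehat H(A)$, on the event $\{\widehat A=A\}$ we have
$$
H(A)\le\widehat H(A)(1+Z_A)\le\widehat H(A_*)(1+Z_A)\lesssim\varepsilon(1+Z_{A_*})(1+Z_A).
$$
So $H(A)>t\varepsilon/2$ implies $\Pr(\widehat A=A)\le C_qt^{-q}$ for every $q$. Group the matrices by the least $t\in\{1,2,4,\dots\}$ with $H(A)\le t\varepsilon$. The Cauchy–Schwarz inequality then gives
$$
\mathbb E|\widehat g(x)-\nabla f(x)|^p\le C_q\,a_1^p\sum_tt^{\,C+(d+2)p-q/2}.
$$
The series converges for large $q$. ∎

The lower bounds use the following standard form of Assouad's lemma (see Tsybakov (2009, Chapter 2)).

**Lemma 10.** *Let $f_\tau=f_*+\sum_{\iota\in I}\tau_\iota\phi_\iota$, $\tau\in\{0,1\}^I$, be smooth densities bounded below by $c>0$. Suppose that the $\phi_\iota$ have disjoint supports and that $n\|\phi_\iota\|_2^2\le C$. Then every estimator satisfies*
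$$
\max_\tau\mathbb E_\tau\|\widetilde g-\partial_1f_\tau\|_p^p\gtrsim\sum_\iota\|\partial_1\phi_\iota\|_p^p .
$$

*Proof.* If $\tau$ and $\tau'$ differ only at $\iota$, the two laws of the sample have bounded $\chi^2$-divergence. Their total variation distance is therefore bounded away from $1$. The two losses on the support of $\phi_\iota$ sum to at least $2^{1-p}\|\partial_1\phi_\iota\|_p^p$. Average over $\tau$ and sum over $\iota$. ∎

### 5.3 Main results

*Proof of Theorem 5.* By Proposition 4, the risk is at most $C\int a_1^p$. By Proposition 3 and (2.8),
$$
\int a_1^p\lesssim r_n^{p^*}\sum_aa^{p-p^*},
$$
where $a$ runs over the powers of $2$ in $[cr_n,C]$. The right side is of order $r_n^p$ for $p<p^*$, of order $r_n^{p^*}$ for $p>p^*$, and of order $r_n^{p^*}\log n$ for $p=p^*$. For $p=p^*$ and $s=1$, use the last assertion of Proposition 3 instead. ∎

The remaining constructions share one building block. Let $\chi$ be a smooth, compactly supported probability density on $\mathbb R$ that is positive on $[-1,1]$. For $0<\delta\le w$, let $g_{w,\delta}$ be the $w$-periodic function with zero mean and
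$$
g_{w,\delta}''(t)=\frac1w-\frac1\delta\sum_{k\in\mathbb Z}\chi\Big(\frac{t-kw}\delta\Big).
$$
Then $|g_{w,\delta}'|\le2$, $|g_{w,\delta}|\le2w$ and $g_{w,\delta}''\le1/w$. Moreover,
$$
g_{w,\delta}''(t)\le\frac1w-\frac c\delta\qquad\text{if }\operatorname{dist}(t,w\mathbb Z)\le\delta.\tag{5.7}
$$
We write $x=(x_1,x')$, and fix a nonzero $\phi\in C_c^\infty((-1,1)^d)$ with $\int\phi=0$.

*Proof of Theorem 6.* Put
$$
w_j=2\pi2^{-j},\qquad h_j=(w_j^s/n)^{1/(D+s)},\qquad\delta_j=h_j^\nu w_j^{-s}.
$$
Let $j_*$ be the last index with $w_j\ge4n^{-1/D}$. For $0\le j\le j_*$, writing $w_j=tn^{-1/D}$ shows that $\delta_j\le n^{-1/D}\le h_j\le w_j$.

The points $t_{j,k}=(k+\frac12)w_j$, with $0\le j\le j_*$ and $0\le k<2^j$, are distinct multiples of $w_{j_*}/2$. So the open slabs $|x_1-t_{j,k}|<\delta_j$ are pairwise disjoint. In each slab we place about $h_j^{1-d}$ plates with disjoint supports,
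$$
\phi_{j,k,z}(x)=h_j^\nu\,\phi\Big(\frac{x_1-t_{j,k}}{\delta_j},\frac{x'-z}{h_j}\Big),
$$
where $z$ runs over a grid of mesh $2h_j$. For $\tau_{j,k,z}\in\{0,1\}$ and a set $\mathcal J\subset\{0,\dots,j_*\}$, define
$$
F_j=w_j^s\,g_{w_j,\delta_j}(x_1-w_j/2)+\gamma_0\sum_{k,z}\tau_{j,k,z}\phi_{j,k,z},\qquad f_\tau=(2\pi)^{-d}+\gamma\sum_{j\in\mathcal J}F_j .
$$

We first check (2.5). The second derivative of a plate along $y$ is at most
$$
Ch_j^\nu\Big(\frac{y_1^2}{\delta_j^2}+\frac{|y'|^2}{h_j^2}\Big)=C\Big(\frac{w_j^s}{\delta_j}\,y_1^2+h_j^{s-1}|y'|^2\Big).
$$
For a small constant $\gamma_0$, the first term is absorbed by (5.7). Since $w_j^{s-1}\le h_j^{s-1}$, it follows that $\Delta_yF_j\le Ch_j^{s-1}|y|^2$.

Put $m(t)=\min(t^{s-1}|y|^2,t^\nu)$. Bounding the plates by their supremum, we also have $\Delta_yF_j\le C(m(w_j)+h_j^\nu)$. Using the first bound for $|y|\le h_j$ and the second for $|y|>h_j$, we get
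$$
\Delta_yF_j\le C\big(m(w_j)+m(h_j)\big),\qquad m(t)=|y|^\nu\min\big\{(|y|/t)^{1-s},(t/|y|)^\nu\big\}.
$$
Both $(w_j)$ and $(h_j)$ are geometric sequences. Hence $\sum_{j\in\mathcal J}\Delta_yF_j\le C|y|^\nu$ if $\mathcal J$ is a singleton, and for every $\mathcal J$ if $s<1$. In addition, $\int F_j=0$ and $\sum_j|F_j|\le C$. In these cases, for a small constant $\gamma$, all the $f_\tau$ lie in $\mathcal O^s(R)$ and are bounded below by $\frac12(2\pi)^{-d}$.

Since $3\nu+d-1=D+s$, we have $\|\phi_{j,k,z}\|_2^2\approx h_j^{2\nu+d-1}\delta_j=1/n$. Furthermore,
$$
\sum_{k,z}\|\partial_1\phi_{j,k,z}\|_p^p\approx w_j^{sp}\,\frac{\delta_j}{w_j}=w_j^{s(p-p^*)}\,r_n^{p^*}.
$$
We now apply Lemma 10. Take $\mathcal J=\{j_*\}$ if $p<p^*$, and $\mathcal J=\{0,\dots,j_*\}$ if $p=p^*$ and $s<1$. Take $\mathcal J=\{0\}$ in the remaining cases. Since $w_{j_*}^s\approx r_n$ and $j_*\approx\log n$, the bound is $c\varrho_n$ each time. ∎

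*Proof of Theorem 7(i).* By Theorem 6, it suffices to prove the lower bound $ch$, where $h=n^{-1/(d+2)}$, for $d\ge2$. Suppose that it fails. Then, along a subsequence, there are estimators (2.3) with maximal risk $o(h)$.

**Step 1: two densities and a local statistic.** Fix a nonzero $\phi_1\in C_c^\infty(-1,1)$ with $\int\phi_1=0$. For $x_1\in[-\pi,\pi)$, put
$$
f_0=(2\pi)^{-d}+\gamma g_{2\pi,h}(x_1),\qquad f_1=f_0+\gamma\gamma_0h\,\phi_1(x_1/h).
$$
For small $\gamma_0$, (5.7) gives $\partial_1^2f_i\le\gamma$. For small $\gamma$, both densities therefore lie in $\mathcal O^s(R)$ and are bounded below by a constant.

The Fourier transform of $\phi_1'$ is analytic and nonzero. So there is a real Schwartz function $\Phi$, with spectrum in $\{1\le|\ell|\le2\}$, such that $\int_{\mathbb R^d}\Phi(x)\phi_1'(x_1)\,dx\ne0$. For $z=(0,z')$, let $\Phi_z$ be the periodization of $h^{-d}\Phi((\cdot-z)/h)$. Put
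$$
W=\int\widetilde g\,\Phi_z,\qquad m_i=\int\Phi_z\,\partial_1f_i\quad(i=0,1).
$$
The $m_i$ are bounded and do not depend on $z'$, and $|m_1-m_0|\ge c_1>0$ for large $n$.

We have $\|\Phi_z\|_1\lesssim1$ and $\int|\Phi_z(x)|\,dz'\lesssim1/h$. Hölder's inequality thus gives
$$
\int\mathbb E_i|W-m_i|^p\,dz'\lesssim h^{-1}\,\mathbb E_i\|\widetilde g-\partial_1f_i\|_p^p\to0 .
$$
We can therefore choose $z=z_n$ such that $\mathbb E_i|W-m_i|\to0$ for both $i=0$ and $i=1$.

**Step 2: a hybrid density.** Fix a large $M$, and let
$$
f_2=f_0+(f_1-f_0)\,\mathbb 1\{\operatorname{dist}(x',z')\le Mh\}.
$$
This is a density; it need not belong to the class. Only levels with $B^j\approx1/h$ contribute to $W$, so
$$
W=\sum_{j,k}c_{j,k}\,\bar\eta_{j,k}(Y_{j,k}),\qquad Y_{j,k}=h^{-d/2}\widehat\beta_{j,k}.
$$
Here the $\bar\eta_{j,k}$ are nondecreasing with $|\bar\eta_{j,k}(t)|\le|t|$. By (2.1), $|c_{j,k}|\lesssim(1+d_{j,k})^{-d-1}$, where $d_{j,k}=\operatorname{dist}(\xi_{j,k},z)/h$.

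Under each of $f_0,f_1,f_2$, the variable $Y_{j,k}$ is a sum of $n$ i.i.d. terms bounded by $Ch^{-d-1}/n=Ch$. Its mean is bounded, because $\partial_1f_i$ is bounded. Its variance equals
$$
\frac1{nh^d}\,\min_u\int(\partial_1\psi_{j,k}-u)^2f_i\ \approx\ 1,\tag{5.8}
$$
because $f_i\approx1$ and $\partial_1\psi_{j,k}$ has zero integral. None of these constants depends on $M$. In particular, $\mathbb E_iW^2\lesssim1$.

Since $\|f_2-f_0\|_2^2\lesssim M^{d-1}h^{d+2}=M^{d-1}/n$, the likelihood ratio of the sample under $f_2$ and $f_0$ has a second moment bounded in $n$. Hence $W-m_0\to0$ in probability under $f_2$ as well. By uniform integrability, $\mathbb E_2W-m_0\to0$.

**Step 3: shrinkage does not separate $f_1$ from $f_2$.** Let $d_{j,k}\le M/2$. The difference $f_1-f_2$ is bounded by $Ch$ and vanishes within distance $Mh/2$ of $\xi_{j,k}$. By (2.1), the two means of $Y_{j,k}$ differ by at most $C/M$. Since $f_1/f_2=1+O(h)$, formula (5.8) shows that the two variances differ by $O(h)$. By the Berry–Esseen theorem, the two laws of $Y_{j,k}$ are within $C(1/M+h)$ in Kolmogorov distance.

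Truncate the values of $\bar\eta_{j,k}$ at $\pm\sqrt M$. This changes each expectation by at most $\mathbb E_iY_{j,k}^2/\sqrt M$, and it leaves a monotone function of total variation at most $2\sqrt M$. Therefore
$$
|\mathbb E_1\bar\eta_{j,k}(Y_{j,k})-\mathbb E_2\bar\eta_{j,k}(Y_{j,k})|\lesssim M^{-1/2}+\sqrt M\,h .
$$
The indices with $d_{j,k}>M/2$ contribute at most $C/M$ in total to $\mathbb E_1W-\mathbb E_2W$. Summing over all indices, we find
$$
c_1\le\limsup_n|\mathbb E_1W-\mathbb E_2W|\le CM^{-1/2}.
$$
This is false for large $M$. ∎

*Proof of Theorem 7(ii).* Here the constants may also depend on $\kappa$. Put $r=1/s$ and $\theta_{j,k}=B^{jd/2}|\beta_{j,k}|$, so that $\theta_{j,k}\approx|\Psi_j*\partial_1f(\xi_{j,k})|\lesssim1$.

Since $\Psi$ is even with zero integral, $\Psi_j*f=\frac12\int_{\mathbb R^d}B^{jd}\Psi(B^jy)\Delta_yf\,dy$. Lemma 2 then gives $\|\Psi_j*f\|_r\lesssim(1+j)^sB^{-j\nu}$. By Bernstein's inequality for trigonometric polynomials and the Marcinkiewicz–Zygmund inequality at separated points,
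$$
B^{-jd}\sum_k\theta_{j,k}^r\lesssim(1+j)B^{-j}.\tag{5.9}
$$

For $j<J$ we have $B^{jd}\le n/\log n$. For large $\kappa$, Bernstein's exponential inequality shows that, with probability at least $1-n^{-p-1}$, all the bounds $|\widehat\beta_{j,k}-\beta_{j,k}|\le\tau_j/2$ hold simultaneously. Since $\|\widetilde g\|_\infty\lesssim n$ always, the complementary event contributes $O(1/n)$ to the risk.

On the good event, both thresholding rules err by at most $3\min(|\beta_{j,k}|,\tau_j)$. Put $t_j=B^{j(1+d/2)}\sqrt{\log n/n}$, and note that $t_j\gtrsim1$ for $j\ge J$. By (2.2),
$$
\|\widetilde g-\partial_1f\|_p\lesssim\sum_{j\ge0}u_j,\qquad u_j^p=B^{-jd}\sum_k\min(\theta_{j,k},t_j)^p .
$$
Choose $j_1\le J$ with $B^{j_1}\approx(n/\log n)^{1/D}$, so that $t_{j_1}\approx B^{-j_1s}$. For $j\le j_1$ we use $u_j\lesssim t_j$. For $j>j_1$, (5.9) gives
$$
u_j^p\lesssim(1+j)\times\begin{cases}B^{-jsp}&p\le r,\\ \min(t_j,1)^{p-r}B^{-j}&p>r.\end{cases}
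$$
Apart from the factor $1+j$, these bounds are geometric on $[j_1,J]$ and decay geometrically after $J$. Hence
$$
\Big(\sum_ju_j\Big)^p\lesssim(\log n)^{p+1}\big(B^{-j_1sp}+B^{-J}\big)\lesssim(\log n)^{p+1}(n/\log n)^{-\alpha_0}.\qquad∎
$$

*Proof of Proposition 8.* Choose $\ell\in\mathbb Z^d\setminus\{0\}$ that is orthogonal to none of the given vectors, and let $h=n^{-1/(d+2)}$. Place about $h^{1-d}$ bumps $\phi_\iota=h\,\phi(C'(\cdot-z_\iota)/h)$, with disjoint supports, in the slab $\operatorname{dist}(\langle\ell,x\rangle,2\pi\mathbb Z)\le h$. Here $C'$ is a large constant. Put
$$
F_\tau(x)=g_{2\pi,h}(\langle\ell,x\rangle)+\gamma_0\sum_\iota\tau_\iota\phi_\iota(x).
$$
The second derivatives of the bumps are $O(1/h)$. By (5.7), for small $\gamma_0$, the second derivative of $F_\tau$ along each given vector is bounded above by a constant. So $\Delta_yF_\tau\le C\min(|y|^2,1)\le C|y|^\nu$ in those directions, and $(2\pi)^{-d}+\gamma F_\tau$ is admissible for small $\gamma$. Finally, $\|\phi_\iota\|_2^2\approx1/n$ and $\sum_\iota\|\partial_1\phi_\iota\|_p^p\approx h$. Lemma 10 completes the proof. ∎
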